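# Three Neurons Make Model Extraction Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary performing functionally equivalent extraction queries a neural network in order to reproduce it on every input. Jagielski, Carlini, Berthelot, Kurakin and Papernot showed that this can take $\Theta(p^k)$ queries for networks of depth 2 and width $3k$ whose features take $p$ values. Their proof builds a gadget for each of $k$ features and combines the gadgets into a function supported on a small rectangle.

We give a proof that needs none of this construction. One linear form reads the $k$ features as the digits of an integer, and three neurons compare that integer with a secret. Extraction is then the task of guessing a number, and takes exactly $p^k$ queries, already at width 2. An equally short variant has width $2k$ and uses only the weights $0$ and $\pm1$.

## 1 Introduction

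Trained neural networks are often kept secret while their predictions are made available. Several attacks recover a ReLU network from such access, provided that its weights are suitably nondegenerate [1, 2]. It is natural to ask whether some assumption of this kind is needed.

Jagielski *et al.* [1, Theorem 1] showed that it is: there are classes of depth-2 networks for which every attack needs a number of queries exponential in the width. Their argument has two parts. The first constructs many networks with disjoint supports. The second observes that a query can rule out only one of them. Most of the work lies in the first part, which localizes the input one coordinate at a time and then implements the conjunction of the $k$ tests.

In this paper, we remove that work. A weight vector can already pack $k$ finite-precision features into one number without losing information, so a single comparison is enough.

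Our contributions are as follows:

- We prove the theorem of [1] from base-$p$ notation and the identity $|s|=\mathrm{ReLU}(s)+\mathrm{ReLU}(-s)$, with no lemmas. The proof gives matching upper and lower bounds and reduces the width from $3k$ to 2.
- We show that changing one formula gives the same bound with weights in $\{0,\pm1\}$, for any set of $p$ feature values.
- We obtain the other hardness theorem of [1], on equivalence testing, from the same three neurons.

## 2 Preliminaries

We write $\mathrm{ReLU}(s)=\max(0,s)$. As in the construction of [1], a network of *depth 2* and *width* $h$ computes one logit
$$
\mathcal O(x)=\mathrm{ReLU}\big(A^{(1)}\,\mathrm{ReLU}(A^{(0)}x+B^{(0)})+B^{(1)}\big),
$$
where $A^{(0)}\in\mathbb R^{h\times d}$ and $A^{(1)}\in\mathbb R^{1\times h}$ are the weights, and $B^{(0)},B^{(1)}$ are the biases. Adding neurons whose parameters are all zero increases the width without changing the function. The *zero network* has all parameters zero.

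Inputs have *precision* $p\ge2$ if each feature lies in a set $P\subset[0,1]$ of $p$ values. The domain is then $\mathcal X=P^d$. We take $P=\{0,\frac1{p-1},\frac2{p-1},\dots,1\}$, as for pixel intensities, except in Theorem 2, where $P$ is arbitrary.

An algorithm *extracts* a class $\mathcal F$ if, for every oracle $\mathcal O\in\mathcal F$, it returns a model that agrees with $\mathcal O$ on $\mathcal X$. It knows $\mathcal F$, chooses its queries adaptively, and receives exact logits. We count queries in the worst case, and algorithms are deterministic unless stated otherwise.

Our lower bounds allow queries anywhere in $\mathbb R^d$. Our upper bounds query only points of $\mathcal X$ and identify the oracle exactly. The query bounds therefore also hold if queries, agreement, or both are taken over all of $[0,1]^d$.

## 3 Extraction Is Guessing a Number

This section states the results and explains them. Complete proofs are in Appendix A.

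**Hardness at width two.** The following is Theorem 1 of [1], with an exact count in place of $\Theta(p^k)$ and a smaller width.

**Theorem 1.** *Let $d\ge k\ge1$ and $p\ge2$. For some class of depth-2 networks on $d$ features of precision $p$, exactly $p^k$ logit queries are necessary and sufficient for extraction. The networks can be taken to have width 2, and hence also width $3k$.*

The first $k$ features spell out a base-$p$ integer $z(x)$, and $z$ is a linear function of $x$. The network $\mathrm{ReLU}(1-2|z(x)-t|)$ outputs 1 if this integer equals a secret $t$, and 0 otherwise. Each query is thus one guess among $p^k$ possibilities. Randomization saves at most a factor of 3.

**Comparison with the original proof.** Before it counts queries, the proof in [1] takes five steps:

1. It defines a family of rectangle-bounded functions.
2. It builds a three-ReLU hat for each coordinate and finds its support by cases.
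3. It normalizes the heights of the hats.
4. It shows that summing the hats and thresholding at $k-1$ acts as a conjunction.
5. It divides the cube into disjoint rectangles.

These steps take some care. As printed, step 3 gives hats of height $1/2$ instead of 1, so the function in step 4 vanishes identically for $k\ge2$. Doubling the hats repairs this. Our proof replaces all five steps with one comparison of two numbers, and keeps only the final counting argument.

**Hardness with unit weights.** The weights in Theorem 1 have $O(k\log p)$ bits. This is permitted in [1], where precision refers to the features. However, the construction there has short weights, and we can retain that property as well.

**Theorem 2.** *Let $d\ge k\ge1$, let $P\subset[0,1]$ be any set of $p\ge2$ values, and let $r$ be half the smallest gap between them. For some class of depth-2 networks of width $2k$ on $P^d$, exactly $p^k$ logit queries are necessary and sufficient for extraction. All weights lie in $\{0,\pm1\}$, and all biases lie in $P\cup(-P)\cup\{0,r\}$.*

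Here the secret is a point of $P^k$, and the absolute value becomes an $\ell_1$ distance. Since $2k\le3k$, this result also implies the theorem of [1] in full.

**Hardness of equivalence testing.** If we replace the powers of $p$ by arbitrary integer weights, deciding whether any guess succeeds becomes the subset sum problem. This recovers Theorem 2 of [1], by the reduction used there.

**Theorem 3.** *Given two networks of depth 2 and width 2 with integer parameters, it is NP-hard to decide whether they differ somewhere on $\{0,1\}^d$.*

## 4 Related Work

The counting argument, in which every query is answered with zero, is Angluin's lower bound for learning singletons from membership queries [3]. It is also the last step in [1].

The closest construction to ours is due to Chen, Klivans and Meka [4]. They observe that a three-ReLU bump of width $\delta$ on the real line takes $\Omega(1/\delta)$ queries to find. At precision $p$, a single feature offers only $p$ places to hide such a bump, whereas the linear form $z$ offers $p^k$. Packing several equations into one by positional notation is itself classical, and appears in Karp's reduction to subset sum [5]. We claim none of these ingredients as new. Our contribution is to combine them into a direct proof of the theorem of [1], which we have not seen done before.

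Grohs and Voigtlaender [6] and Berner *et al.* [7] use hat and bump functions to prove sampling lower bounds, including for randomized algorithms. The bound of [7] also calls for three units of width per coordinate. These works quantify approximation error under constraints on the size of the weights, which we do not address.

The width-$2k$ implementation of the $\ell_1$ norm used for Theorem 2 appears in Safran and Shamir [8], and the pyramid $\mathrm{ReLU}(1-\|x\|_1)$ appears in Ongie *et al.* [9], both in the study of depth separation. On a cubical cell, the repaired function of [1] is in fact a translated and scaled pyramid. Theorem 2 therefore simplifies the network and its analysis, while Theorem 1 uses a different family of functions.

## 5 Conclusion

The exponential lower bound for functionally equivalent extraction needs only one capability of a ReLU network: testing its input for equality with a secret. Three neurons can do this for any number of finite-precision features, and $2k+1$ neurons can do it for $k$ features with unit weights. Like the original theorem, these are worst-case statements, and they do not limit attacks on typical trained networks.

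## Appendix A: Proofs for Section 3

**Theorem 1.** *Let $d\ge k\ge1$ and $p\ge2$. For some class of depth-2 networks on $d$ features of precision $p$, exactly $p^k$ logit queries are necessary and sufficient for extraction. The networks can be taken to have width 2, and hence also width $3k$.*

*Proof.* Let $z(x)=\sum_{i=1}^k p^{i-1}(p-1)x_i$. On $\mathcal X$, the numbers $(p-1)x_i$ range over the base-$p$ digits, so $z(\mathcal X)=\{0,\dots,p^k-1\}$. The class consists of the zero network and, for each $t\in z(\mathcal X)$, the width-2 network
$$
\begin{aligned}
\mathcal O_t(x)&=\mathrm{ReLU}\big(1-2\,\mathrm{ReLU}(z(x)-t)-2\,\mathrm{ReLU}(t-z(x))\big)\\
&=\mathrm{ReLU}\big(1-2|z(x)-t|\big).
\end{aligned}
$$

For the upper bound, query one $x\in\mathcal X$ with $z(x)=t$ for each $t$. The answer is 1 if the oracle is $\mathcal O_t$ and 0 otherwise, so these $p^k$ queries identify the oracle.

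For the lower bound, suppose an algorithm makes fewer than $p^k$ queries to the zero network. A real number lies at distance less than $1/2$ from at most one integer, so at most one $\mathcal O_t$ is nonzero at each query. Hence some $\mathcal O_t$ vanishes at all of them. Given this oracle, the algorithm receives the same answers and returns the same model. But $\mathcal O_t$ takes the value 1 on $\mathcal X$, so that model is wrong for one of the two oracles. $\square$

This completes the proof of the main theorem. The rest of the appendix proves the additional statements.

**Theorem 2.** *Let $d\ge k\ge1$, let $P\subset[0,1]$ be any set of $p\ge2$ values, and let $r$ be half the smallest gap between them. For some class of depth-2 networks of width $2k$ on $P^d$, exactly $p^k$ logit queries are necessary and sufficient for extraction. All weights lie in $\{0,\pm1\}$, and all biases lie in $P\cup(-P)\cup\{0,r\}$.*

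*Proof.* Write $\bar x=(x_1,\dots,x_k)$. Take the zero network and, for each $t\in P^k$, the network
$$
\begin{aligned}
\mathcal O_t(x)&=\mathrm{ReLU}\Big(r-\sum_{i=1}^k\big[\mathrm{ReLU}(x_i-t_i)+\mathrm{ReLU}(t_i-x_i)\big]\Big)\\
&=\mathrm{ReLU}\big(r-\|\bar x-t\|_1\big).
\end{aligned}
$$
Distinct points of $P^k$ are at least $2r$ apart, so by the triangle inequality at most one $\mathcal O_t$ is nonzero at any $x\in\mathbb R^d$. Also, $\mathcal O_t(x)=r>0$ whenever $\bar x=t$. Querying one such $x\in P^d$ for each $t$ therefore identifies the oracle. As before, any run with fewer than $p^k$ queries to the zero network is also a run on some $\mathcal O_t$, and its output is wrong for one of the two. $\square$

**Theorem 3.** *Given two networks of depth 2 and width 2 with integer parameters, it is NP-hard to decide whether they differ somewhere on $\{0,1\}^d$.*

*Proof.* Given $v\in\mathbb Z^d$ and $T\in\mathbb Z$ in binary, it is NP-hard to decide whether $v\cdot x=T$ for some $x\in\{0,1\}^d$ [5]. The width-2 network $\mathrm{ReLU}(1-2|v\cdot x-T|)$ differs from the zero network on $\{0,1\}^d$ exactly at such points. $\square$

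**Randomized algorithms.** Consider the class from Theorem 1 or Theorem 2. Suppose an algorithm makes at most $q$ queries and succeeds with probability at least $2/3$ on every member. Say that a run *hits* $t$ if $\mathcal O_t$ is nonzero at one of its queries.

Each run on the zero network hits at most $q$ values, so some $t$ is hit with probability at most $q/p^k$. With probability at least $2/3-q/p^k$, the run misses this $t$ and returns a model that vanishes on $\mathcal X$. The same random choices make the algorithm fail on $\mathcal O_t$. Thus $2/3-q/p^k\le1/3$, which gives $q\ge p^k/3$.

**Linear output layers.** "Depth 2" sometimes means one hidden layer followed by an affine output. Theorem 1 holds under this convention too, at width $3\le3k$. Substitute $s=z(x)-t$ in
$$
\mathrm{ReLU}(1-2|s|)=\mathrm{ReLU}(2s+1)-2\,\mathrm{ReLU}(2s)+\mathrm{ReLU}(2s-1).
$$
The right side is the hat used in [1, 4]. Both sides equal $1-2|s|$ for $|s|\le1/2$ and vanish elsewhere. This is consistent with the extraction attack of [1], which assumes linearly independent weight vectors, whereas these three are parallel.
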